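# Stateful Offline Policy Evaluation and Learning without Unconfoundedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study off-policy evaluation and learning when i.i.d. individuals arrive at a system with limited capacity, and the logged decisions depend arbitrarily on unrecorded information about them. We assume no randomization, external instrument or sensitivity bound. The behavior policy is unknown, except that its sequence of actions satisfies a known constraint. We show that the constraint itself can identify causal effects, and we determine how well for every constraint. With an unrestricted response model, we characterize the minimax evaluation error and regret up to universal constants. For a buffer of size $B$ and a policy class of VC dimension $d$, the rate is $(d/n)^{1/(B+1)}$. With an additive effect, we find the exact minimax error exponent. In this sense a large buffer is worth a randomized trial on $\pi^2n/B^2$ units, and a quota met over $T$ periods is worth a trial on $\log T$ units. In capacitated pricing, one long season from any seller who finishes close to a sales target determines the price effect, at the optimal rate $1/\sqrt{\log T}$.

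## 1 Introduction

Many operational problems couple a simple, known system state, such as inventory, with an unknown model of how individuals respond to actions. Kallus and Zhou (2021) call these problems *stateful*. They observe that the state does not affect an individual's response, so sequential policy learning reduces to single-timestep evaluation in a *marginal MDP*. Their guarantee requires recorded confounders, overlap, and a behavior policy that ignores history. They also show that the error of a confounded demand model can persist through the dynamic program. But caseworkers and sellers routinely act on information that never reaches the log. Can anything be learned then?

Consider a caseworker who must enroll exactly half of $T$ applicants, deciding as each arrives. She may know precisely who would benefit. Even so, to meet the quota she must sometimes respond to how many places remain. That number is determined by earlier applicants, and it is independent of the current one. The causal structure that keeps the state from being a confounder therefore also makes it a valid instrument.

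The difficulty is that an instrument must also be *relevant*. The behavior policy is unknown, may change in every period, and may be observed only once. We can neither assume a first stage nor hope to estimate it. Our main observation is that **relevance follows from feasibility**. From the constraint alone, we compute an instrument whose first stage is large on every feasible action sequence. We then show that no other use of the data does better in the worst case.

Our contributions are the following.

1. For every constraint, with no restriction on responses, we characterize the minimax evaluation error and regret up to universal constants (Theorem 1). For finite-state systems, learning is either impossible or possible at a polynomial rate, and a cycle condition decides which (Corollary 1).
2. For every constraint and an additive effect, we give upper and lower tail bounds whose exponents have the same leading constant (Theorem 2). This converts a constraint into an equivalent number of randomized units.
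3. For capacitated pricing, the running example of Kallus and Zhou, we bound regret under arbitrary price endogeneity and find the optimal rate for the price effect (Theorem 3).

## 2 Problem setup: stateful problems with unrecorded confounders

Arrival $t=1,\dots,n$ is $O_t=(X_t,U_t,Y_t(0),Y_t(1))$, consisting of a recorded context, an unrecorded context and two potential responses. The behavior policy, or *logger*, picks $A_t\in\{0,1\}$. The data are $(X_t,A_t,Y_t)_{t\le n}$, where $Y_t=Y_t(A_t)$. If there are $N$ trajectories of length $T$, we concatenate them, so $n=NT$. Responses lie in $[0,1]$ except in Theorem 2.

**Assumption 1 (Exogenous arrivals, no lookahead).** The $O_t$ are i.i.d. Let $\mathcal F_0$ hold the logger's random seed, which is independent of the arrivals, and let $\mathcal F_t=\mathcal F_0\vee\sigma(O_1,\dots,O_t)$. The action $A_t$ is determined by $\mathcal F_{t-1}$, $X_t$ and $U_t$.

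The logger may know the arrival law, and $U_t$ may contain both potential responses. An *instance* is an arrival law together with a logger. A *constraint* is any nonempty set $K\subseteq\{0,1\}^n$. An instance *respects* $K$ if $A_{1:n}\in K$ almost surely.

The next assumption is used only in Theorems 2 and 3. It leaves the effect of $U$ on the baseline response and on the action unrestricted.

**Assumption 2 (Additive effect).** $\mathbb E[Y(1)-Y(0)\mid X,U]=\tau$ for a constant $\tau$.

**Examples of stateful problems.**

**Example 1 (Buffer).** One unit of a resource accrues per period, and a treatment uses two. The resource is never overdrawn or wasted, and at most $B\ge1$ units can be stored. Thus $S_{t+1}=S_t+1-2A_t$ stays in $\{0,\dots,B\}$, starting from a known $S_1$.

**Example 2 (Quota).** In each of $N$ seasons of even length $T$, exactly $T/2$ arrivals are treated.

**Example 3 (Capacitated pricing).** Action $a$ offers the price $R_a\in(0,1]$, and $Y\in\{0,1\}$ indicates a purchase. Demand is recorded, uncensored, in each of the $T$ periods of $N$ seasons. The seller aims to sell $\rho T$ units per season, for a known $\rho\in(0,1)$. Here the restriction falls on responses. We work on the observable event
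$$\Omega=\Big\{\tfrac1N\textstyle\sum_{i=1}^N\big(\sum_{t=1}^TY_{it}-\rho T\big)^2\le\kappa^2\Big\}.$$

**Scope of the assumptions.** Recorded random supply that is independent of the arrivals can be handled by conditioning on it. Serially correlated unrecorded shocks are excluded.

Lookahead is also excluded, and must be. Let $U_t$ be uniform on $\{\pm1\}$ and let $\mathbb P(Y_t(a)=1\mid U_t)=\frac12+\tau(a-\frac12-U_t)$, with $|\tau|\le\frac13$. Suppose the logger sees arrivals in pairs. It treats the first with probability $\frac12+\frac14(U_1-U_2)$, and otherwise treats the second. This meets the quota. Given the actions, both responses have mean $\frac12$ and their covariance is proportional to $\tau^2$. Hence $\tau$ and $-\tau$ generate the same data.

## 3 Related work

**Off-policy learning and confounding.** Under unconfoundedness and overlap, single-timestep regret is of order $\sqrt{d/n}$ (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). We take the model and the marginal MDP from Kallus and Zhou (2021). Sequential methods for unrecorded confounders typically bound their strength (Kallus and Zhou, 2020), or assume auxiliary variables such as a relevant instrument (Liao et al., 2021; Xu et al., 2023). Miao et al. (2023) use possibly invalid instruments for pricing. Cai et al. (2025) characterize identification beyond unconfoundedness for i.i.d. data. Our identification comes from serial dependence among the actions.

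**Capacity as an instrument.** Using the state as an instrument is an existing idea. Kim et al. (2015) instrument intensive-care admission by occupancy, and lagged instruments are classical (Anderson and Hsiao, 1981). Gui et al. (2021) and Lee et al. (2026) use randomization built into budget throttling and priority queues. In these works relevance is designed, assumed or checked in the data. To our knowledge, it has not been derived from the constraint for all behavior policies at once, and the resulting minimax rates are new.

Theorem 1 draws on the bounds of Manski (1990) and on identification at infinity (Heckman, 1990). Assumption 2 is a constant-effect version of a condition of Wang and Tchetgen Tchetgen (2018). Blackwell and Hodges (1957) study the opposite situation, in which arrivals can be selected and predictable assignments cause bias.

**Techniques.** Proposition 1 is an instance of the duality between martingale inequalities and pathwise prediction guarantees (Cover, 1965; Rakhlin and Sridharan, 2017). Lemma 3 uses the method of mixtures (de la Peña et al., 2004). The harmonic sum behind our $\log T$ is the one that gives logarithmic regret in revenue management (Jasin, 2014; Bray, 2019).

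## 4 Off-policy evaluation and learning from the constraint

**The marginal MDP.** Let $\Pi$ be a pointwise measurable class of rules $\pi:\mathcal X\to\{0,1\}$ with VC dimension $d\ge1$. We deploy for $H$ periods with initial capacity $s$. A policy selects a rule for each period and each positive capacity level. Rule $\pi$ earns expected reward $r(\pi)$ and consumes a unit with probability $q(\pi)$. Nothing is earned once capacity runs out. In allocation problems,
$$r(\pi)=\mathbb E[\pi(X)(Y(1)-Y(0))],\qquad q(\pi)=\mathbb E[\pi(X)].$$
In pricing, $r=R_0m_0+R_1m_1$ and $q=m_0+m_1$, where $m_a(\pi)=\mathbb E[\mathbb 1\{\pi(X)=a\}Y(a)]$. In both cases $|r|\le q\le1$.

Write $\mathrm{Reg}_H(s)$ for the gap in value between the best policy and the learned one, and
$$\mathrm{Err}=\sup_{\pi\in\Pi}\big(|\hat r(\pi)-r(\pi)|+|\hat q(\pi)-q(\pi)|\big).$$

**The least predictable feasible logger.** For a law $Q$ on $K$, let $p_t=Q(A_t=1\mid A_{<t})$. This probability averages over the current arrival, so it is not a propensity score. For a convex differentiable cost $\ell$ on $[0,1]$, define
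$$\mathrm{val}(K,\ell)=\min_{Q\text{ on }K}\ \mathbb E_Q\sum_{t=1}^n\ell(p_t).$$
This equals $W(\emptyset)$ in the following backward recursion over prefixes of $K$:
$$W(a_{1:n})=0,\qquad W(a_{<t})=\min_p\big\{\ell(p)+pW(a_{<t},1)+(1-p)W(a_{<t},0)\big\}.\tag{1}$$
Here $p$ ranges over $[0,1]$ if both actions can be extended to a member of $K$. Otherwise $p$ equals the forced action, and the other term is omitted. Let $p_t^*=p_t^*(a_{<t})$ be a minimizer. If $K$ is described by a system state, then $W$ depends only on time and state.

**Proposition 1 (Feasibility implies relevance).** For every sequence $a_{1:n}\in K$,
$$\sum_{t=1}^n\big[\ell(p_t^*)+\ell'(p_t^*)(a_t-p_t^*)\big]\ge\mathrm{val}(K,\ell).$$

The actual logger need not resemble $p^*$. We apply the proposition with two kinds of cost.

**Weights for unrestricted responses.** For $\delta\in[0,1]$, define
$$\mathcal E_1(\delta)=\mathrm{val}\big(K,(p-1+\delta)_+^2\big),\qquad \mathcal E_0(\delta)=\mathrm{val}\big(K,(\delta-p)_+^2\big).$$
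Thus $\mathcal E_a(\delta)$ is large when every feasible logger must often take action $a$ with probability above $1-\delta$. The *critical radius* of $K$ is
$$\delta^*=\max\big\{\delta\in[0,1]:\ \min_a\mathcal E_a(\delta)\le d\big\}.$$
For $\delta>0$, set $w^1_t=(p_t^*-1+\delta)_+/\delta$ and $w_t^0=(\delta-p_t^*)_+/\delta$, each computed from its own recursion. These weights lie in $[0,1]$ and depend only on past actions. On $K$, Proposition 1 gives
$$\sum_tw^a_t\ge\frac{\mathcal E_a(\delta)}{2\delta^2},\qquad \sum_tw_t^a\,\mathbb 1\{A_t\ne a\}\le\delta\sum_tw^a_t.\tag{2}$$
So the weights select a large sample without looking at its members, and almost all of that sample receives action $a$.

**An instrument for additive effects.** Define
$$\mathcal J_\rho=\mathrm{val}\big(K,(p-\rho)^2\big),\qquad \mathcal J=\min_{\rho\in[0,1]}\mathcal J_\rho.$$
We call $\mathcal J$ the *energy* of $K$. Let $K_k=\{a\in K:\sum_ta_t=k\}$, and let $M\le n+1$ be the number of nonempty $K_k$.

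For the observed total $k$, solve (1) on $K_k$ with $\ell(p)=(p-k/n)^2$, and set $Z_t=p_t^*-k/n$. With bars denoting sample means, Proposition 1 gives
$$2\sum_t(Z_t-\bar Z)A_t\ge\mathcal J+\|Z\|^2.\tag{3}$$
This is a deterministic lower bound on the first stage of the estimator
$$\hat\tau=\frac{\sum_t(Z_t-\bar Z)Y_t}{\sum_t(Z_t-\bar Z)A_t}.\tag{4}$$
Throughout, a ratio with zero denominator is set to zero.

**Algorithm 1 (Backwards-recursive learning from a constraint).**

1. Compute $\delta^*$, and the weights $w^0,w^1$ at $\delta=\delta^*$.
2. Set
$$\hat r(\pi)=\frac{\sum_tw_t^1\pi(X_t)Y_t}{\sum_tw_t^1}-\frac{\sum_tw_t^0\pi(X_t)Y_t}{\sum_tw_t^0},\qquad\hat q(\pi)=\frac1n\sum_t\pi(X_t).$$
3. Project each pair $(\hat r(\pi),\hat q(\pi))$ onto the triangle $\{|r|\le q\le1\}$.
4. Return the policy obtained by backward induction in the estimated marginal MDP.

## 5 Analysis

Below, $c$ and $C$ are positive universal constants. A subscript $\rho$ allows dependence on $\rho$.

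**Minimax rates with unrestricted responses.**

**Theorem 1.** For every constraint $K$, every class $\Pi$ of VC dimension $d\ge1$, and every $H\ge1$, the allocation problem satisfies
$$c\,\delta^*\le\inf\sup\mathbb E[\mathrm{Err}]\le C\delta^*,\qquad cH\delta^*\le\inf\sup\max_s\mathbb E[\mathrm{Reg}_H(s)]\le CH\delta^*.$$
The infima are over all estimators and learners. The suprema are over all instances that satisfy Assumption 1 and respect $K$. Algorithm 1 attains both upper bounds.

Two familiar cases are the endpoints. With no constraint, $\delta^*=1$ and regret does not vanish. If $K$ is a single balanced sequence, then $\delta^*\asymp\min\{1,\sqrt{d/n}\}$, the unconfounded rate. Algorithm 1 covers everything in between, and it estimates no nuisance function.

**The exact worth of a constraint under an additive effect.** Let $\mathcal M_\sigma(K)$ be the set of instances that satisfy Assumptions 1 and 2, respect $K$, and have $Y(0)$ and $Y(1)-\tau$ in a common interval of length $2\sigma$.

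**Theorem 2.** For every constraint $K$ and every $0<x\le\sigma/3$,
$$\frac12\exp\Big(-\frac{x^2\mathcal J}{2(\sigma-x)^2}-\frac{x\sqrt{\mathcal J}}{\sigma-x}\Big)\le\inf_{\hat\tau}\sup_{\mathcal M_\sigma(K)}\mathbb P(|\hat\tau-\tau|\ge x)\le2\sqrt2\,M\exp\Big(-\frac{x^2\mathcal J}{2\sigma^2}\Big).$$
Estimator (4) attains the upper bound for all $x>0$ simultaneously.

When $x/\sigma\to0$ and $x^2\mathcal J/\sigma^2\gg\log(2M)$, the minimax exponent is therefore $(1+o(1))\,x^2\mathcal J/(2\sigma^2)$. A balanced randomized trial on $m$ units with Gaussian noise of variance $\sigma^2$ has exponent $x^2m/(8\sigma^2)$. In this sense, **the constraint is worth $4\mathcal J$ randomized units**, however strong the confounding.

*Remark 1 (Approximate additivity).* Suppose $\tau(X,U)=\mathbb E[Y(1)-Y(0)\mid X,U]$ is only within $\eta$ of $\tau$, and the range condition holds with $\tau(X,U)$ in place of $\tau$. Then the error of (4) grows by at most $\eta\sqrt{n/\mathcal J}$. Weak constraints thus rely more heavily on Assumption 2.

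**Confounding error in dynamic pricing.** In Example 3, let $b=\min(\rho,1-\rho)$ and suppose $1\le\kappa\le b\sqrt T/4$. Put $h=\kappa^2/b^2$ and $\Lambda=\log(1+T/h)$. The instrument is the sales shortfall per remaining period:
$$Z_{it}=\frac{\rho(t-1)-\sum_{u<t}Y_{iu}}{T-t+h}.$$
Compute (4) on the pooled data and clip it to $[-1,1]$. Then estimate
$$\hat m_a(\pi)=\frac1n\sum_{i,t}\mathbb 1\{\pi(X_{it})=a\}\big(Y_{it}+\hat\tau(a-A_{it})\big),$$
form $(\hat r,\hat q)$, and run steps 3 and 4 of Algorithm 1.

**Theorem 3.** Suppose Assumptions 1 and 2 hold.

(a) For every seller and all $H$ and $s$,
$$\mathbb E\big[|\hat\tau-\tau|\mathbb 1_\Omega\big]\le\frac{C}{b\sqrt{N\Lambda}},\qquad\mathbb E\big[\mathrm{Reg}_H(s)\mathbb 1_\Omega\big]\le CH\Big(\sqrt{\frac d{NT}}+\frac1{b\sqrt{N\Lambda}}\Big).$$

(b) Let $\kappa\ge C_\rho$, and consider the instances with $\mathbb P(\Omega)\ge3/4$. Every estimator has $\mathbb E[|\hat\tau-\tau|\mathbb 1_\Omega]\ge c_\rho/\sqrt{N\Lambda}$ on one of them. For suitable prices, every learner has $\mathbb E[\mathrm{Reg}_H(H)\mathbb 1_\Omega]\ge c_\rho H/\sqrt{N\Lambda+H}$ on one of them.

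A seller who ignores the state typically misses the target by order $\sqrt T$. Any seller who misses by $o(\sqrt T)$ reveals $\tau$, even in a single season. So confounding error, which can persist under a plug-in model, can be made to vanish with the horizon. For bounded $\kappa$ it vanishes at rate $1/\sqrt{N\log T}$, and in the worst case no faster.

The regret bounds match when $H\le N\Lambda$ and $d\le T/\Lambda$. The extra $H$ in (b) allows for a deployed policy that learns from its own sales.

## 6 Rates in the examples

**Proposition 2.** The following rates hold.

| Constraint | Critical radius $\delta^*$, up to universal constants | Equivalent trial size $4\mathcal J$ |
|---|---|---|
| Buffer | $\min\{1,(d/n)^{1/(B+1)}\}$ | $(1+o(1))\,\pi^2n/B^2$ |
| Quota | $\min\{1,(d/N)^{2/(T+4)}\}$ | $(1+o(1))\,N\log T$ |

For the buffer, the limit is $B\to\infty$ with $n/(B^2\log B)\to\infty$. For the quota, it is $T\to\infty$.

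For any $K$ and $\rho\in(0,1)$, let $e^{-I_\rho}$ be the probability that i.i.d. Bernoulli$(\rho)$ actions fall in $K$. Then
$$\rho(1-\rho)I_\rho\le\mathcal J_\rho\le I_\rho/2.\tag{5}$$

By (5), a constraint is informative to the extent that coin tossing would violate it. For example, suppose capacity merely rules out $j$ consecutive treatments, and the treated fraction lies in $[b,1-b]$. The minimizing $\rho$ is an expected treated fraction, so $I_\rho\ge b^j\lfloor n/j\rfloor$. For fixed $j$ and $b$, the additive effect is then estimable at rate $\sqrt{\log n/n}$.

Without additivity, more is needed.

**Corollary 1 (Dichotomy for finite-state systems).** Let $K$ consist of the length-$n$ action sequences of a deterministic, time-homogeneous system with $m$ states, a fixed initial state, and nonempty feasible action sets. If some reachable cycle uses only one action, then $\delta^*\ge m^{-1/2}$ for all $n$. Otherwise, $\delta^*\le4(d/n)^{1/(m+1)}$.

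## 7 Conclusion

With exogenous arrivals, an operational constraint can take the place of unconfoundedness. One backward recursion gives both an optimal estimator and a hardest logger. The lower bounds also mark the limits of the approach: for loose constraints and unrestricted responses, worst-case rates are necessarily very slow. Natural next steps are several resources, serially dependent confounders, and estimators that adapt to loggers more predictable than the constraint requires.

## References

- Anderson, T. W. and Hsiao, C. (1981). Estimation of dynamic models with error components. *JASA*.
- Athey, S. and Wager, S. (2021). Policy learning with observational data. *Econometrica*.
- Blackwell, D. and Hodges, J. L. (1957). Design for the control of selection bias. *Ann. Math. Statist.*
- Bray, R. (2019). Does the multisecretary problem always have bounded regret? Preprint.
- Cai, Y., Kalavasis, A., Mamali, K., Mehrotra, A. and Zampetakis, M. (2025). What makes treatment effects identifiable? arXiv:2506.04194.
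- Cover, T. (1965). Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*.
- de la Peña, V., Klass, M. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.*
- Gui, G., Nair, H. and Niu, F. (2021). Auction throttling and causal inference of online advertising effects. Preprint.
- Heckman, J. (1990). Varieties of selection bias. *Amer. Econ. Rev.*
- Jasin, S. (2014). Reoptimization and self-adjusting price control for network revenue management. *Oper. Res.*
- Kallus, N. and Zhou, A. (2020). Confounding-robust policy evaluation in infinite-horizon reinforcement learning. *NeurIPS*.
- Kallus, N. and Zhou, A. (2021). Stateful offline contextual policy evaluation and learning. arXiv:2110.10081.
- Kim, S.-H., Chan, C., Olivares, M. and Escobar, G. (2015). ICU admission control. *Management Science*.
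- Kitagawa, T. and Tetenov, A. (2018). Who should be treated? *Econometrica*.
- Lee, J., Sundberg, J., Welle, P. and Wilder, B. (2026). Learning treatment effects during resource allocation via priority-queue randomization. arXiv:2605.25169.
- Liao, L., Fu, Z., Yang, Z., Wang, Y., Kolar, M. and Wang, Z. (2021). Instrumental variable value iteration for causal offline reinforcement learning. arXiv:2102.09907.
- Manski, C. (1990). Nonparametric bounds on treatment effects. *Amer. Econ. Rev.*
- Miao, R., Qi, Z., Shi, C. and Lin, L. (2023). Personalized pricing with invalid instrumental variables. arXiv:2302.12670.
- Rakhlin, A. and Sridharan, K. (2017). On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Wang, L. and Tchetgen Tchetgen, E. (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. *JRSS-B*.
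- Xu, Y., Zhu, J., Shi, C., Luo, S. and Song, R. (2023). An instrumental variable approach to confounded off-policy evaluation. arXiv:2212.14468.

---

**Outline of appendix.** Appendices A, B and C prove the results of Sections 4, 5 and 6, respectively.

## A Proofs for Section 4

**Proof of Proposition 1.** Fix a prefix $a_{<t}$ and a feasible next action $a_t$. We claim that
$$\ell(p_t^*)+\ell'(p_t^*)(a_t-p_t^*)+W(a_{\le t})\ge W(a_{<t}).$$
If the action is forced, then $p_t^*=a_t$ and equality holds. Otherwise, let $\varphi$ be the convex function minimized in (1). The left side equals $\varphi(p_t^*)+\varphi'(p_t^*)(a_t-p_t^*)$. By first-order optimality on $[0,1]$, this is at least $\varphi(p_t^*)=W(a_{<t})$. Summing over $t$ proves the proposition. ∎

**Derivation of (2) and (3).** Take either $\ell(p)=(p-\rho)^2$ with $Z_t=p_t^*-\rho$, or $\ell(p)=(p-\rho)_+^2$ with $Z_t=(p_t^*-\rho)_+$. In both cases, the summand in Proposition 1 is $2Z_t(a_t-\rho)-Z_t^2$.

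In the second case, put $\rho=1-\delta$, so that $Z_t=\delta w_t^1$. Then
$$2\delta\sum_tw_t^1\big(\delta-\mathbb 1\{a_t=0\}\big)\ge\mathcal E_1(\delta)\ge0,$$
which gives both parts of (2). Action 0 is symmetric.

For (3), use the first case on $K_k$. We have $\mathrm{val}(K_k,(p-k/n)^2)\ge\mathcal J$, and $\sum_tZ_t(A_t-k/n)=\sum_t(Z_t-\bar Z)A_t$. ∎

## B Proofs for Section 5

### B.1 Preliminaries

**Lemma 1 (Planning).** After steps 3 and 4 of Algorithm 1, $\mathrm{Reg}_H(s)\le2H\,\mathrm{Err}$. Step 3 increases $\mathrm{Err}$ by a factor of at most $\sqrt2$.

*Proof.* Projection onto a convex set containing the truth does not increase Euclidean error. This gives the second claim.

Let $\psi(y)=\max_\pi\{\hat r(\pi)-y\hat q(\pi)\}$. This function is nonincreasing and 1-Lipschitz, and $\psi(1)\le0\le\psi(-1)$. Write $D_t(s)=\hat V_t(s)-\hat V_t(s-1)$. The estimated values satisfy $\hat V_{H+1}=0$, $\hat V_t(0)=0$, and $\hat V_t(s)=\hat V_{t+1}(s)+\psi(D_{t+1}(s))$.

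We show $|D_t|\le1$ by backward induction. For $s\ge2$,
$$D_t(s)=D_{t+1}(s)+\psi(D_{t+1}(s))-\psi(D_{t+1}(s-1)),$$
which is a convex combination of $D_{t+1}(s)$ and $D_{t+1}(s-1)$. For $s=1$, the nondecreasing map $y\mapsto y+\psi(y)$ sends $[-1,1]$ into itself.

By telescoping, the true value of any policy minus $\hat V_1(s)$ equals
$$\mathbb E\sum_{t=1}^H\mathbb 1\{S_t\ge1\}\big[r(\pi_t)-q(\pi_t)D_{t+1}(S_t)-\psi(D_{t+1}(S_t))\big].$$
Each bracket is at most $\mathrm{Err}$ for every policy, and at least $-\mathrm{Err}$ for the learned policy. ∎

**Lemma 2 (Uniform convergence with predictable weights).** Let $w_t\in[0,1]$ be a function of $A_{<t}$. Fix $a$, and let $f_\pi(O)=\pi(X)Y(a)-\mathbb E[\pi(X)Y(a)]$. For each $\delta\in(0,1]$, there is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le Cd/\delta$ such that
$$\sup_\pi\Big|\sum_tw_tf_\pi(O_t)\Big|\le\delta\sum_tw_t+\Xi.$$

*Proof.* For an infinite i.i.d. sequence $(O_j')$, let $\Gamma_m=\sup_\pi|\sum_{j\le m}f_\pi(O_j')|$. This is a submartingale. The moment bound for VC classes gives $\mathbb E\Gamma_m^4\le C(dm)^2$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1).

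Let $m_0=\lceil d/\delta^2\rceil$, and split the range $m>m_0$ into dyadic blocks. Doob's inequality and the bound $(y-u)_+\le y^4/u^3$ give
$$\mathbb E\sup_{m\ge0}(\Gamma_m-\delta m)\le C\sqrt{dm_0}+\sum_{j\ge0}\frac{C(d2^jm_0)^2}{(\delta2^jm_0)^3}\le\frac{Cd}\delta.$$

Now fix $u\in(0,1)$. List the arrivals with $w_t>u$, followed by fresh independent arrivals. Selection is predictable, so this list is i.i.d. by Doob's optional skipping theorem. Let $\Xi_u$ be the supremum above for this list. Then
$$\sup_\pi\Big|\sum_t\mathbb 1\{w_t>u\}f_\pi(O_t)\Big|\le\delta\sum_t\mathbb 1\{w_t>u\}+\Xi_u.$$
Integrate over $u$ and take $\Xi=\int_0^1\Xi_u\,du$. ∎

**Lemma 3 (Centering by the sample mean).** Let $Z_t$ be predictable. Let $\epsilon_t$ be adapted, with $\mathbb E[e^{\lambda\epsilon_t}\mid\mathcal F_{t-1}]\le e^{\sigma^2\lambda^2/2}$ for all $\lambda$. Put $G=\sum_t(Z_t-\bar Z)\epsilon_t$. Then, for $\lambda>0$ and $y\ge0$,
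$$\mathbb P\big(|G|\ge\sigma^2\lambda\|Z\|^2/2+y/\lambda\big)\le2\sqrt2\,e^{-y}.$$

*Proof.* Rescale so that $\sigma=1$. For each real $\gamma$, the variable
$$L_\gamma=\exp\Big\{\sum_t(\lambda Z_t+\gamma/\sqrt n)\epsilon_t-\tfrac12\sum_t(\lambda Z_t+\gamma/\sqrt n)^2\Big\}$$
has mean at most 1. With $u=\sqrt n\,\bar\epsilon$ and $v=\lambda\sqrt n\,\bar Z$, its logarithm is
$$\lambda G-\lambda^2\|Z\|^2/2+uv+\gamma(u-v)-\gamma^2/2.$$
Averaging $L_\gamma$ over a standard normal $\gamma$ gives
$$2^{-1/2}\exp\{\lambda G-\lambda^2\|Z\|^2/2+(u+v)^2/4\}.$$
Hence $\mathbb E\exp\{\lambda G-\lambda^2\|Z\|^2/2\}\le\sqrt2$. Apply Markov's inequality, and repeat with $-\epsilon$. ∎

**Lemma 4 (Confounding that hides the current action).** Let $U$ be uniform on $\{\pm1\}$, and let $Y(a)$ be binary with $\mathbb P(Y(a)=1\mid U)=\alpha+\tau(a-U)\in[0,1]$. For $p\in[0,1]$, choose $A=1$ with probability $p+p(1-p)U$. Then $A$ and $Y(A)$ are independent Bernoulli variables with means $p$ and $\alpha+\tau p$.

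*Proof.* The choice probabilities lie in $[0,1]$ and average to $p$. Bayes' rule gives $\mathbb E[U\mid A]=A-p$. So $\mathbb P(Y(A)=1\mid A)=\alpha+\tau p$. ∎

**Lemma 5 (Pacing inequality).** For real $\xi_1,\dots,\xi_T$ and $h\ge1$, let $\Delta_t=-\sum_{u<t}\xi_u$, $\omega_t=1/(T-t+h)$ and $Z_t=\omega_t\Delta_t$. Then
$$2\sum_tZ_t\xi_t\ge\big(\min_t\xi_t^2\big)\log(1+T/h)+\frac h{h+1}\sum_tZ_t^2-\frac{\Delta_{T+1}^2}h.$$

*Proof.* We have $2\Delta_t\xi_t=\xi_t^2+\Delta_t^2-\Delta_{t+1}^2$. Summation by parts gives
$$2\sum_tZ_t\xi_t=\sum_t\omega_t\xi_t^2+\sum_t(\omega_t-\omega_{t-1})\Delta_t^2-\omega_T\Delta_{T+1}^2.$$
Finally, $\omega_t-\omega_{t-1}=\omega_t\omega_{t-1}\ge\frac h{h+1}\omega_t^2$ and $\sum_t\omega_t\ge\log(1+T/h)$. ∎

### B.2 Proof of Theorem 1

By Lemma 1, it suffices to prove the upper bound for $\mathrm{Err}$ and the lower bound for regret. Each $\mathcal E_a$ is continuous and nondecreasing, with $\mathcal E_a(\delta)\le n\delta^2$. In particular, $\delta^*\ge\min\{1,\sqrt{d/n}\}$.

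*Step 1: upper bound.* The case $\delta^*=1$ is trivial. Otherwise set $\delta=\delta^*$, so that $\mathcal E_a(\delta)\ge d$ for both actions. By (2), $\sum_tw_t^a\ge d/(2\delta^2)$.

Also by (2), replacing $Y_t$ with $Y_t(a)$ changes the $w^a$-weighted average by at most $\delta$. Lemma 2 then gives
$$\sup_\pi\Big|\frac{\sum_tw_t^a\pi(X_t)Y_t}{\sum_tw_t^a}-\mathbb E[\pi(X)Y(a)]\Big|\le2\delta+\frac{2\delta^2}d\,\Xi.$$
The right side has mean at most $C\delta$. The contexts are i.i.d., so $\mathbb E\sup_\pi|\hat q-q|\le C\sqrt{d/n}\le C\delta$.

*Step 2: hard instances.* Set $\delta=\delta^*/2\le\frac12$. Choose an action $a$ with $\mathcal E_a(\delta)\le d$, and a law $Q$ attaining $\mathcal E_a(\delta)$. Let $X$ be uniform on points $x_1,\dots,x_d$ shattered by $\Pi$.

For $v\in\{\pm1\}^d$, set $Y(1-a)=\frac12$. Given $X=x_j$, let $U=Y(a)$ be Bernoulli with mean $(1+v_j\delta)/2$.

At time $t$, write $p=Q(A_t=a\mid A_{<t})$ and $z=(p-1+\delta)_+$. Given $X_t=x_j$, the logger takes action $a$ with probability
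$$\frac{p+v_jz}{1+v_j\delta}\ \text{ if }U_t=1,\qquad\frac{p-v_jz}{1-v_j\delta}\ \text{ if }U_t=0.$$
These are probabilities, since $0\le p-z\le1-\delta$ and $p+z\le1+\delta$.

Given the past and $X_t=x_j$, the observations $(a,1)$, $(a,0)$ and $(1-a,\frac12)$ have probabilities $(p+v_jz)/2$, $(p-v_jz)/2$ and $1-p$. The actions therefore have law $Q$ for every $v$, and each instance respects $K$.

*Step 3: testing.* Flipping $v_j$ matters only when $X_t=x_j$ and $z>0$. In that case $p-z=1-\delta$, and the one-step Kullback–Leibler divergence is
$$z\log\frac{p+z}{p-z}\le\frac{2z^2}{1-\delta}\le4z^2.$$
The total divergence is thus at most $4\mathcal E_a(\delta)/d\le4$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $e^{-4}/2$.

Deploy with $s=H$, so capacity never binds. Let $\theta_j$ be the probability, averaged over periods, that the rule in force assigns $a$ to $x_j$. The deployed state depends only on contexts and the learned policy, so $\theta_j$ is a statistic of the data. The regret is
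$$\frac{H\delta}{2d}\sum_j\big|\theta_j-\mathbb 1\{v_j=1\}\big|.$$
View $\theta_j$ as a randomized test and average over $v$. The expected regret is at least $e^{-4}H\delta/8$. ∎

### B.3 Proof of Theorem 2

*Upper bound.* Let $\epsilon_t=Y_t-\tau A_t-\mathbb E[Y(0)]$. By Assumptions 1 and 2,
$$\mathbb E[Y_t-\tau A_t\mid\mathcal F_{t-1},X_t,U_t]=\mathbb E[Y_t(0)\mid X_t,U_t].\tag{6}$$
So $\epsilon_t$ is a martingale difference lying in an interval of length $2\sigma$. By Hoeffding's lemma, it satisfies the condition of Lemma 3.

Fix $k$ with $K_k$ nonempty. Extend its instrument by zero once the prefix cannot be completed in $K_k$. The result is predictable. On the event $A_{1:n}\in K_k$, inequality (3) gives
$$|\hat\tau-\tau|\le\frac{2|G|}{\mathcal J+\|Z\|^2}.$$
Here we may assume $\mathcal J>0$, since otherwise the claim is trivial. Apply Lemma 3 with $\lambda=x/\sigma^2$ and $y=x^2\mathcal J/(2\sigma^2)$, and sum over the $M$ values of $k$.

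For Remark 1, define $\epsilon_t$ with $\tau(X_t,U_t)$ in place of $\tau$. The numerator of $\hat\tau-\tau$ gains a term of size at most $\eta\sqrt n\|Z\|$. By (3), the denominator is at least $\sqrt{\mathcal J}\|Z\|$.

*Lower bound.* Let $(\rho,Q)$ attain $\mathcal J$, and put $z_t=p_t-\rho$ and $L=2\sigma-x$. Apply Lemma 4 in each period with $p=p_t$, effect $\tau'=\pm x/L$ and $\alpha=\frac12-\tau'\rho$. This is valid because $|\tau'|\le\frac15$. Then multiply the responses by $L$. The two resulting instances lie in $\mathcal M_\sigma(K)$ and have $\tau=\pm x$.

Let $P_0$ be the law under which the actions follow $Q$ and the signs $\eta_t=2Y_t/L-1$ are independent and uniform. The data laws $P_\pm$ have densities $\prod_t(1\pm y_t\eta_t)$ with respect to $P_0$, where $y_t=2xz_t/L$. By Jensen's inequality,
$$\log\int\min(dP_+,dP_-)\ge\mathbb E_0\Big[\frac12\sum_t\log(1-y_t^2)-\Big|\sum_t\eta_t\operatorname{artanh}y_t\Big|\Big].$$
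Both $-\log(1-y^2)$ and $\operatorname{artanh}^2y$ are at most $y^2/(1-y^2)$. Since $L^2-4x^2\ge4(\sigma-x)^2$,
$$\mathbb E_0\sum_t\frac{y_t^2}{1-y_t^2}\le\frac{x^2\mathcal J}{(\sigma-x)^2}=:\beta.$$
By Cauchy–Schwarz, the overlap $\int\min(dP_+,dP_-)$ is at least $e^{-\beta/2-\sqrt\beta}$. For any estimator, $P_+(\hat\tau\le0)+P_-(\hat\tau>0)$ is at least this overlap. ∎

### B.4 Proof of Theorem 3

*Step 1: first stage.* Apply Lemma 5 to each season with $\xi_t=Y_t-\rho$, so that $\xi_t^2\ge b^2$. Summing over seasons gives, on $\Omega$,
$$2\sum Z\xi\ge Nb^2(\Lambda-1)+\|Z\|^2/2.$$
Also $|\bar\xi|\le\kappa/T$ on $\Omega$. Hence
$$\Big|\bar\xi\sum Z\Big|\le\frac\kappa T\sqrt{NT}\,\|Z\|\le\frac b4\sqrt N\,\|Z\|\le\frac{Nb^2+\|Z\|^2}8.$$
Since $\Lambda\ge\log17>\frac52$, we obtain
$$F:=\sum(Z-\bar Z)Y\ge Nb^2\Lambda/4+\|Z\|^2/8.$$

*Step 2: the price effect.* Take $\epsilon$ as in B.3, with $\sigma=1$. Then $G=F-\tau\sum(Z-\bar Z)A$. Lemma 3 with $\lambda=x/4$ gives
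$$\mathbb P(\Omega,\ |G|\ge xF)\le2\sqrt2\exp(-x^2Nb^2\Lambda/16).$$
On $\Omega$, if $|G|\le F/2$, the unclipped estimate equals $\tau F/(F-G)$, which is within $2|G|/F$ of $\tau$. Otherwise, clipping bounds the error by $2\le4|G|/F$. Integrating the tail proves the first bound in (a).

*Step 3: regret.* Let $g(x)=\mathbb E[Y(0)\mid X=x]$. Then $m_a(\pi)=\mathbb E[\mathbb 1\{\pi(X)=a\}(g(X)+\tau a)]$. Indexing the pooled data by $t$, the error $\hat m_a(\pi)-m_a(\pi)$ is a sum of three terms:

- a term of size at most $|\hat\tau-\tau|$;
- the i.i.d. empirical process of $\mathbb 1\{\pi(X)=a\}(g(X)+\tau a)$;
- the average $\frac1n\sum_t\mathbb 1\{\pi(X_t)=a\}(Y_t-\tau A_t-g(X_t))$.

The second has expected supremum at most $C\sqrt{d/n}$.

For the third, condition on all the contexts. Future contexts are independent of the present and past. So by (6), the residuals remain bounded martingale differences. Azuma's inequality gives sub-Gaussian increments in the empirical $L_2$ metric on $\Pi$. Dudley's entropy bound and the VC covering bound again give $C\sqrt{d/n}$. Lemma 1 completes (a).

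*Step 4: a seller who paces gently.* We first specify the law of sales within each season. Let $k=\lfloor\kappa^2/4\rfloor$, $\nu_t=T-t+1+k$ and $\zeta_t=\Delta_t/\nu_t$. A sale occurs with conditional probability $\rho+z_t$. Here $z_t=\zeta_t$ before the first time that $|\zeta_t|>b/32$, and $z_t=0$ from that time on.

Before stopping, $\zeta_{t+1}-\zeta_t=(z_t-\xi_t)/\nu_{t+1}$. So the stopped process is a martingale. Since $\sum_{u\le t}\nu_u^{-2}\le2/\nu_t$, its second moment at time $t$ is at most $1/(2\nu_t)$. By Azuma's inequality, it stops at time $t$ with probability at most $2\exp(-(b/32)^2\nu_t)$.

If it stops at $t\le T$, then $|\Delta_{T+1}|\le3\nu_t$. Otherwise $\Delta_{T+1}=k\zeta_{T+1}$. Therefore
$$\mathbb E\Delta_{T+1}^2\le k/2+C_\rho,\qquad\sum_t\mathbb Ez_t^2\le\tfrac12\log(1+T/k)\le C_\rho\Lambda.$$
For $\kappa$ large enough in terms of $\rho$, the first bound is at most $\kappa^2/4$. Markov's inequality then gives $\mathbb P(\Omega)\ge\frac34$.

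*Step 5: two models with these sales.* Use a single context shattered by $\Pi$. Let $\tau_0=b/4$ and $\tau_\pm=\tau_0(1\pm x)$, with $0<x\le\frac12$. Apply Lemma 4 with $\alpha=\rho-\tau_\pm/2$ and $p_t=\frac12+z_t/\tau_\pm\in[\frac14,\frac34]$. All response probabilities lie within $9b/16$ of $\rho$.

Both models produce the sales law of Step 4. They differ only in the conditional law of the actions. The divergence between their logs is therefore at most $C_\rho x^2N\Lambda$.

Take $x=c_\rho/\sqrt{N\Lambda}$, so that the total variation distance is at most $\frac14$. For any event $E$,
$$P_+(E^c\cap\Omega)+P_-(E\cap\Omega)\ge1-\tfrac14-2\cdot\tfrac14=\tfrac14.\tag{7}$$
The choice $E=\{\hat\tau>\tau_0\}$ proves the estimation bound.

For regret, set $R_0=1$ and $R_1=(\rho-\tau_0/2)/(\rho+\tau_0/2)$. Action 1 earns $(1+R_1)(\tau-\tau_0)/2$ more per period than action 0. Each wrong action thus costs at least $x\tau_0/2$, and capacity $H$ never binds.

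Appending the deployment to the log adds at most $C_\rho x^2H$ to the divergence. So with $x=c_\rho/\sqrt{N\Lambda+H}$, inequality (7) holds for the joint law. Let $E$ be the event that action 1 is used in at least half of the deployed periods. Under one of the two models, $\mathbb E[\mathrm{Reg}_H(H)\mathbb 1_\Omega]\ge Hx\tau_0/32$. ∎

## C Proofs for Section 6

**Lemma 6.** Suppose there are $J$ disjoint blocks of periods. Suppose each block contains a window of $j+1$ periods, starting at a time determined by earlier actions, in which every sequence in $K$ uses action $a$. Then $\mathcal E_a(\delta)\ge J(\delta/2)^{j+2}$.

*Proof.* Fix $Q$, and condition on the history at the start of a window. Follow the continuation that avoids $a$, up to the first period in which $a$ has conditional probability at least $1-\delta/2$. This takes at most $j$ steps, each with probability greater than $\delta/2$. The cost in that period is at least $(\delta/2)^2$. Sum over blocks. ∎

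**Proof of Proposition 2.**

*Critical radius of the buffer.* By symmetry, take $a=1$. In a block of $B+1$ periods, the state is positive at the start of the first or second period. From there, action 1 must occur within $B$ periods. For $n\ge B+1$, Lemma 6 gives
$$\mathcal E_1(\delta)\ge\lfloor n/(B+1)\rfloor(\delta/2)^{B+1}\ge n(\delta/4)^{B+1}.$$
Thus $\delta^*\le4(d/n)^{1/(B+1)}$. For $n\le B$, this bound is trivial.

Conversely, let $\delta\le\frac14$, and treat with probability $1-\delta$ in interior states. Cost is incurred only at state $B$, where it is $\delta^2$. Put $\gamma=(1-\delta)/\delta\ge3$. The process $\gamma^{S_t}$ has drift 0 in the interior, $\gamma-1$ at state 0, and $-\gamma^{B-1}(\gamma-1)$ at state $B$. So the expected number of visits to $B$ is at most $n\gamma^{1-B}+\frac32$, and
$$\mathcal E_1(\delta)\le\tfrac14n(2\delta)^{B+1}+\tfrac32\delta^2.$$
This is at most $d$ when $\delta=\frac14\min\{1,(d/n)^{1/(B+1)}\}$.

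*Critical radius of the quota.* Lemma 6 gives $\mathcal E_a(\delta)\ge N(\delta/2)^{T/2+2}$.

Conversely, take action $a$ with probability $1-\delta$ whenever both actions are feasible. A season incurs cost only after $T/2$ voluntary choices of the other action. This has probability at most $2^T\delta^{T/2}$, and the cost is then at most $T\delta^2/2$. Hence $\mathcal E_a(\delta)\le N(8\delta)^{T/2+2}$.

*Inequality (5).* The minimum divergence from the Bernoulli$(\rho)$ product law, over laws $Q$ on $K$, is $I_\rho$. Apply the chain rule and
$$2(p-\rho)^2\le\mathrm{KL}(p\,\|\,\rho)\le\frac{(p-\rho)^2}{\rho(1-\rho)}.$$

*Energy of the quota.* For a fixed $Q$, the minimizing $\rho$ is the expected treated fraction. So $\mathcal J=\mathcal J_{1/2}$. By (5) and Stirling's formula, $\mathcal J\le\frac N4(\log T+C)$.

For the reverse bound, apply Lemma 5 to each season with $\xi_t=A_t-\frac12$, so that $\Delta_{T+1}=0$. Take expectations, and use $2Zz-\frac h{h+1}Z^2\le\frac{h+1}hz^2$ with $z=p_t-\frac12$. This gives
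$$\mathcal J\ge\frac N4\cdot\frac h{h+1}\log(1+T/h).$$
Choose $h=\log T$.

*Energy of the buffer.* The treated fraction is within $B/(2n)$ of $\frac12$. So $0\le\mathcal J_{1/2}-\mathcal J\le B^2/(4n)$.

For an integer $m\ge1$, define
$$\phi=\frac\pi{B+2m},\qquad f(s)=\sin(\phi(s+m)),\qquad u(s)=\tan\phi\,\cot(\phi(s+m)).$$
On $\{0,\dots,B\}$ we have $|u|\le\tan\phi/\tan(m\phi)\le1/m$ and $f\ge1/(B+2)$. Moreover, $f(s\pm1)=f(s)\cos\phi\,(1\pm u(s))$. Writing $e_t=1-2A_t$, every feasible path therefore satisfies
$$\Big|\sum_t\log(1+e_tu(S_t))-n\log\sec\phi\Big|\le\log(B+2).\tag{8}$$

For $m=1$, we have $u(0)=1$ and $u(B)=-1$. The chain that moves up with probability $(1+u(S_t))/2$ is therefore feasible. Its divergence from fair coin tossing is the mean of the sum in (8). By (5),
$$2\mathcal J_{1/2}\le n\log\sec\frac\pi{B+2}+\log(B+2).$$

For $m=\lceil\sqrt B\rceil\ge2$, use $\log(1+y)\le y-y^2/(2(1+|y|))$. Under any $Q$, the conditional mean of the $t$-th summand in (8) is at most
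$$u(S_t)(1-2p_t)-\frac{u(S_t)^2}{2(1+1/m)}\le2(1+1/m)(p_t-\tfrac12)^2.$$
Hence
$$2(1+1/m)\mathcal J_{1/2}\ge n\log\sec\frac\pi{B+2m}-\log(B+2).$$
Since $\log\sec\phi\sim\phi^2/2$, the two bounds give $4\mathcal J=(1+o(1))\pi^2n/B^2$. ∎

**Proof of Corollary 1.** Suppose a reachable cycle uses only action $1-a$. Then $K$ contains a sequence that uses $a$ at most $m$ times. The point mass on this sequence gives $\mathcal E_a(\delta)\le m\delta^2$, so $\delta^*\ge m^{-1/2}$.

Otherwise, both actions occur in every $m$ consecutive periods. For $n\ge m$, Lemma 6 gives
$$\mathcal E_a(\delta)\ge\lfloor n/m\rfloor(\delta/2)^{m+1}\ge n(\delta/4)^{m+1},$$
and the bound follows. For $n<m$ it is trivial. ∎
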